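# THE COST OF EXPLOITING SIMILAR TRANSITION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Nearly Matching Regret Bounds for Colored Action MDPs

**Keywords:** reinforcement learning, Markov decision process, similarity, regret, lower bound

**Abstract:** This paper asks what it costs to discard a whole color of actions in an ergodic Markov decision process with $n$ states, when actions of the same color have close rewards and close transition probabilities. We assume that in each state all actions but one are suboptimal by at least $\gamma$, and consider colors whose actions rule out an optimal member with margin $\gamma$. Suppose that optimal actions have colors of their own, all other colors have this margin, and all transition probabilities are at least $1/(4n)$. We show that the optimal regret per color after $T$ steps is
$$\big(n\min\{n,\gamma^{-2}\}+\log T\big)/\gamma^2,$$
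up to logarithmic factors not involving $T$. The lower bound concerns algorithms that keep regret at most $T^{3/4}$ also when an optimal action shares its color with other actions. It requires $n$ and $1/\gamma$ to be at least polylogarithmic, and $T$ at least polynomial, in the problem parameters. When the color determines the transition probabilities, the factor $\min\{n,\gamma^{-2}\}$ disappears from the upper bound. Thus similar transition probabilities are provably harder to exploit than similar rewards, even under fast mixing.

## 1 INTRODUCTION

A learner facing very many actions would like to reject most of them without trying them. A simple model in which this is possible is that of (Ortner, 2010), where each action has a known *color* and actions of the same color behave similarly. That paper gives regret bounds for bandits, and for Markov decision processes (MDPs) in which the color determines the transition probabilities. It also argues that the problem is much harder when transition probabilities are merely close in $\ell_1$-distance. The evidence consists of a slowly mixing MDP with large aggregation error and an example on which a natural optimistic algorithm fails. This leaves open how well the best algorithm can do.

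Asymptotically, much has since become known. Building on (Graves and Lai, 1997), the optimal coefficient of $\log T$ in ergodic MDPs with known structure is determined in (Ok et al., 2018) under regularity conditions. For Lipschitz MDPs, a bound independent of the numbers of states and actions is derived there, while finite-time lower bounds are left for future work. For colored bandits, the explicit lower bound of (Gore and Chaporkar, 2025) shows that the cheapest evidence against a color may come from its worst arm alone. A general non-asymptotic theory of how long it takes to reach such rates has been initiated by (Wagenmaker and Foster, 2023).

Here we determine the finite-time cost of discarding a color in an MDP with $n$ states. In Section 2 we call a color $\gamma$-*bad* if any nearly optimal action would violate the similarity constraints of that color by $\gamma$ in quadratic mean. For ergodic MDPs in which all but one action per state have gap at least $\gamma$, we give a regret bound that does not depend on the number of actions of bad colors. Up to logarithmic factors, discarding such a color takes $(\log T)/\gamma^2$ samples plus a further $\min\{n/\gamma^4,\,n^2/\gamma^2\}$.

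Our main result, in Section 3, is that for a wide range of parameters both terms are necessary for any algorithm that is reasonably good on all instances. This holds even if the rewards are known and all transition probabilities are at least $1/(4n)$. Since $n/\gamma^2$ samples suffice to learn a transition distribution with accuracy $\gamma$, the cost is that of learning $\min\{n,\gamma^{-2}\}$ actions of each color completely.

One of the two factors has a known source. Estimating a single $\ell_1$-distance takes nearly $n/\gamma^2$ samples (Valiant and Valiant, 2011; Jiao et al., 2018). This is shown by moment matching, a method going back to (Lepski et al., 1999; Cai and Low, 2011). We apply this method on two nested levels, so that the learner has to estimate many such distances before they reveal anything about the color.

## 2 DISCARDING A COLOR

We consider MDPs with state set $S$, where $n:=|S|$, a finite action set $A$, and a fixed initial state. Each action $a$ is available in one state. It gives a reward in $[0,1]$ with mean $r_a$ and has transition distribution $p_a$. We regard $x_a:=(r_a,p_a)$ as a point in the set $\mathcal X$ of all such pairs, with norm $\|(r,q)\|:=\max\{|r|,\|q\|_1\}$.

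The learner knows a partition of $A$ into sets $A_c$, indexed by colors $c\in C$. All actions of a color belong to the same state, and there are at most $K$ colors per state. The following is Assumption 5 of (Ortner, 2010), with weak instead of strict inequalities.

**Assumption 1.** *There are known $\theta_r,\theta_p\ge0$ such that $|r_a-r_{a'}|\le\theta_r$ and $\|p_a-p_{a'}\|_1\le\theta_p$ whenever $a$ and $a'$ have the same color.*

All MDPs are *ergodic*, that is, each stationary policy induces an irreducible Markov chain. Let $\rho^*$ be the optimal average reward and $h$ the bias function solving the optimality equation (Puterman, 1994). For a state $s$ set
$$\Delta_s(r,q):=\rho^*+h(s)-r-q\cdot h .$$
The *gap* of an action $a$ in $s$ is $\Delta(a):=\Delta_s(x_a)\ge 0$. For $\gamma\in(0,1]$, we call the MDP $\gamma$-*separated* if in each state all actions but one have gap at least $\gamma$.

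The *regret* is $R_T:=T\rho^*-\mathbb E\sum_{t\le T}r_t$. We write $\tau(\cdot)$ for the number of occurrences of an action, color or state in the first $T$ steps, and $\mathrm{sp}(h):=\max h-\min h$. Telescoping gives
$$\Big|R_T-\sum_a\Delta(a)\,\mathbb E\tau(a)\Big|\le \mathrm{sp}(h).\tag{1}$$

To discard a color, the learner has to exclude that one of its untried actions is optimal. The extent to which action $a$ contradicts a hypothetical action $(r,q)$ of the same color is
$$e_a(r,q):=\max\big\{0,\ |r-r_a|-\theta_r,\ \|q-p_a\|_1-\theta_p\big\}.$$
This function is convex and 1-Lipschitz, with values in $[0,2]$ on $\mathcal X$.

**Definition 2.** *Let $X_s:=\{x\in\mathcal X\,|\,\Delta_s(x)\le\gamma\}$. A color $c$ in state $s$ is $\gamma$-bad if*
$$\frac1{|A_c|}\sum_{a\in A_c}e_a(x)^2\ge\gamma^2\qquad\text{for all }x\in X_s .$$

Some condition of this kind is needed. If a point with negative gap has $e_a=0$ for all $a\in A_c$, then it can replace any single action of the color without violating Assumption 1. For bandits, a color is $\gamma$-bad as soon as all its gaps are at least $\theta_r+2\gamma$. Hence the $\beta$-bad colors in the bandit analysis of (Ortner, 2010) are $\frac\beta2$-bad in our sense.

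Our upper bound involves two further parameters. Let $H$ be the largest expected hitting or return time of any state under any stationary policy. Let $B\ge1$ satisfy $\mathrm{sp}(f)\le B\,\mathrm{sp}(f-Pf)$ for all $f:S\to\mathbb R$, where $P$ is the transition matrix of the optimal policy $\pi^*$. In particular, $\mathrm{sp}(h)\le B$. If all transition probabilities are at least $1/(4n)$, then $H\le 4n$, and since $\mathrm{sp}(Pf)\le\frac34\mathrm{sp}(f)$ we may take $B=4$.

### 2.1 Algorithm

The algorithm (shown in Figure 1) explores until a single policy is optimal in all plausible MDPs. The evidence against a color may consist of a few large violations or of many small ones. We therefore try all trade-offs between the number of actions and the number of samples per action, as is done for the search for a biased coin in (Jamieson et al., 2016). We make no claim of computational efficiency.

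> **Input:** The horizon $T\ge2$, the coloring, and $\theta_r,\theta_p$.
>
> **For phases** $j=1,2,\dots$ **do**
>
> ▷ *Draw batches:* For each color $c$ and each $i\in\{1,\dots,j\}$ with $m:=\lfloor2^{j-i}/i^2\rfloor\ge1$, draw a *batch* of $k:=2^i$ actions $a_1,\dots,a_k$ independently and uniformly from $A_c$.
>
> ▷ *Sample:* Play each entry $a_l$ of each batch $m$ times, and let $\hat x_l$ be the resulting empirical estimate. In states with no outstanding plays, act arbitrarily.
>
> ▷ *Test:* Call an ergodic MDP with parameters $x'_a$ *plausible* if it satisfies Assumption 1 and, for each batch of this phase,
> $$\sum_{l=1}^k\Big(\tfrac m2\|\hat x_l-x'_{a_l}\|^2-n-\log k\Big)_+\le b_j:=2+2\log\big(16|C|j^3T\big).$$
> If there are plausible MDPs and some policy is optimal in all of them, play this policy for all remaining steps.

Figure 1: The color testing algorithm.

### 2.2 Analysis

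Let the true MDP $\mathcal M$ be $\gamma$-separated, and let every color with more than $N$ actions be $\gamma$-bad. Set $\ell:=\log(3nKNB/\gamma)$. The notation $\tilde O$ hides only an absolute constant and a fixed power of $\ell$. Further, let
$$n':=n\ \text{ if }\theta_p>0,\qquad n':=1\ \text{ if }\theta_p=0 .$$

We first show that small batches already contain the evidence against a bad color. Part (i) below is a sampling counterpart of the dimension-free coresets for the $\ell_1$ center problem in (Carmel et al., 2025). Its proof is an online-to-batch argument in the style of (Srebro et al., 2010). Let $\mathcal E$ be the set of integer powers of two in $[\gamma/4,1]$, and set $f_\varepsilon:=\gamma^2/(6|\mathcal E|\varepsilon^2)$ and $\delta:=1/(16|C|)$.

**Lemma 3.** *There are batch sizes $k=\tilde O(\gamma^{-2})$ and $k_\varepsilon=\tilde O(n'\varepsilon^2/\gamma^2)$, $\varepsilon\in\mathcal E$, such that for a $\gamma$-bad color in state $s$ each of the following holds with probability at least $1-\delta$.*

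*(i) The batch of size $k$ satisfies $\sum_l e_{a_l}(x)^2\ge k\gamma^2/8$ for all $x\in X_s$.*

*(ii) For each $x\in X_s$ there is an $\varepsilon\in\mathcal E$ such that at least $k_\varepsilon f_\varepsilon/2$ entries of the batch of size $k_\varepsilon$ satisfy $e_{a_l}(x)\ge\varepsilon/2$.*

*Proof.* (i) Online mirror descent with a $\frac1\eta$-strongly convex regularizer has regret at most the range of the regularizer plus $\eta$ times the sum of the squared dual norms of the subgradients (Shalev-Shwartz, 2012). Run it on the convex set $X_s$ with losses $e_{a_l}^2$ and the 8-strongly convex regularizer $4r^2+8\sum_{s'}q(s')\log q(s')$. At the iterate $y_l$ the subgradient has dual norm at most $2e_{a_l}(y_l)$. Hence for all $x\in X_s$
$$\sum_le_{a_l}(x)^2\ \ge\ \tfrac12\sum_le_{a_l}(y_l)^2-4-8\log n .$$
As $y_l$ depends only on $a_1,\dots,a_{l-1}$, the terms $e_{a_l}(y_l)^2\in[0,4]$ have conditional mean at least $\gamma^2$. By the Chernoff bound, their sum is at least $k\gamma^2/2$ except with probability $e^{-k\gamma^2/32}$. So it suffices that $k$ is a large multiple of $\ell/\gamma^2$.

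(ii) We have $e_a(x)^2\le\gamma^2/4+\sum_{\varepsilon\in\mathcal E}4\varepsilon^2\,\mathbb 1\{e_a(x)\ge\varepsilon\}$. Thus for each $x\in X_s$ there is an $\varepsilon$ such that $e_a(x)\ge\varepsilon$ for a fraction at least $f_\varepsilon$ of the actions.

Choose a finite subset of $X_s$ that contains, for each $x\in X_s$, a point at which every $e_a$ is within $\gamma/8$ of $e_a(x)$. A net in the norm achieves this with $(17/\gamma)^{n+1}$ points. If $\theta_p=0$, then $O(\gamma^{-2})$ points suffice, because all $e_a(r,q)$ depend only on $r$ and the distance of $q$ from the common transition distribution. Let $k_\varepsilon$ be a large multiple of $n'\ell/f_\varepsilon$. The Chernoff bound and a union bound over the subset give the claim, since $\gamma/8\le\varepsilon/2$. □

Next we check that $\mathcal M$ is plausible. By Hoeffding's inequality, applied to the reward and to each nonempty proper subset of $S$,
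$$\mathbb P(\|\hat x_l-x_{a_l}\|\ge t)\le2^ne^{-mt^2/2}.$$
So for $\mathcal M$ the independent summands $W_l$ in the test satisfy $\mathbb P(W_l>w)\le e^{-w}/k$ for $w\ge0$, and hence $\mathbb Ee^{W_l/2}\le1+1/k$. A batch therefore fails the test with probability at most $e^{1-b_j/2}$. Consequently, $\mathcal M$ is implausible in phase $j$ with probability at most $1/(16j^2T)$, and committing to a wrong policy contributes at most 1 to the regret.

Now suppose that $\mathcal M$ and another MDP $\mathcal M'$ are both plausible, and set $d_l:=\|x_{a_l}-x'_{a_l}\|$. Adding the two tests gives for each batch
$$\sum_{l=1}^k\Big(d_l^2-\frac{8(n+\log k)}m\Big)_+\le\frac{8b_j}m .\tag{2}$$
All batches used below have $\log k=O(\ell)$, so that $km$ equals $2^j$ up to a factor $O(\ell^2)$.

Consider a color with more than $N$ actions, and assume that in $\mathcal M'$ it has an action with parameters $x\in X_s$. Assumption 1 for $\mathcal M'$ gives $d_l\ge e_{a_l}(x)$. Under Lemma 3 (i), inequality (2) then implies
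$$km\gamma^2\le64\big(k(n+\log k)+b_j\big).$$
Under Lemma 3 (ii), it implies for the batch of some size $k_\varepsilon$ that
$$m\varepsilon^2<64(n+\log k_\varepsilon)\qquad\text{or}\qquad k_\varepsilon f_\varepsilon\varepsilon^2/16\le8b_j/m .$$
Using the better of the two parts, we get a contradiction once $2^j$ exceeds $\tilde O\big((n\min\{n',\gamma^{-2}\}+b_j)/\gamma^2\big)$. Then $\Delta_s(x'_a)>\gamma$ for all actions of the color.

For a color with at most $N$ actions, a batch of size $O(N\ell)$ contains all of them with probability at least $1-\delta$. By (2), they then satisfy
$$\|x_a-x'_a\|\le\varepsilon_0:=\gamma/(11B^2)$$
once $2^j$ exceeds $\tilde O(NB^4(n+b_j)/\gamma^2)$. This covers the optimal actions, whose colors cannot be bad. In both cases, each suboptimal action $a$ in a state $s$ has
$$\Delta_s(x'_a)\ge\gamma-2B\varepsilon_0.\tag{3}$$

We claim that $\pi^*$ is then optimal in $\mathcal M'$. Let $h'$ be its bias in $\mathcal M'$ and $f:=h'-h$. Subtracting the two evaluation equations shows that $\mathrm{sp}(f-Pf)\le\varepsilon_0(\mathrm{sp}(h')+2)$. Thus $\mathrm{sp}(f)\le B\varepsilon_0(B+\mathrm{sp}(f)+2)$, which gives $\mathrm{sp}(f)\le6B^2\varepsilon_0$. For $a^*=\pi^*(s)$ and any other action $a$ in $s$ we obtain from (3)
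$$(r'_{a^*}+p'_{a^*}\cdot h')-(r'_a+p'_a\cdot h')\ \ge\ \Delta_s(x'_a)-2B\varepsilon_0-6B^2\varepsilon_0\ >\ 0,$$
which proves the claim.

As $b_j=O(\ell+\log T+\log j)$, all the requirements on $2^j$ hold from some $j_0$ on, where
$$2^{j_0}=\tilde O\Big(\big(n\min\{n',\gamma^{-2}\}+NB^4(n+\log T)\big)/\gamma^2\Big).$$
Given the past, each phase $j\ge j_0$ is the last one with probability at least $1-|C|\delta-\frac1{16}>\frac34$.

Finally, the bound $H$ also holds for history-dependent strategies, as expected hitting times are maximized by stationary policies. So any given state is visited within $\lceil2H\rceil$ steps with probability at least $\frac12$, and visiting all states takes $O(H\ell)$ steps in expectation. Phase $j$ needs at most $K2^{j+1}$ plays per state, so its expected length is $O(HK2^j\ell)$. Summing over the phases, and noting that playing $\pi^*$ afterwards costs at most $\mathrm{sp}(h)\le B$, we obtain the following.

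**Theorem 4.** *Consider an ergodic, $\gamma$-separated MDP satisfying Assumption 1, in which every color with more than $N$ actions is $\gamma$-bad. The regret of the color testing algorithm is*
$$\tilde O\bigg(HK\cdot\frac{n\min\{n,\gamma^{-2}\}+NB^4(n+\log T)}{\gamma^2}\bigg).$$
*If $\theta_p=0$, the factor $\min\{n,\gamma^{-2}\}$ can be omitted.*

## 3 THE LOWER BOUND

We now show that the factor $\min\{n,\gamma^{-2}\}$ cannot be avoided. Given states, actions, a coloring and $\theta_r,\theta_p$, let $\mathfrak M$ be the class of $\gamma$-separated MDPs that satisfy Assumption 1 and have all transition probabilities at least $1/(4n)$. Let $\mathfrak M_0\subseteq\mathfrak M$ consist of those in which each optimal action has a color of its own and all other colors are $\gamma$-bad.

**Theorem 5.** *Let $n,K\ge2$, $\gamma\in(0,1)$ and $L:=4\lceil3\log(nK/\gamma)\rceil$. Assume that $n\ge L^{15}$ and $\gamma\le L^{-8}$. Then there are an action set $A$ on $n$ states, a coloring with $K$ colors per state, and $\theta_r,\theta_p>0$ such that the following holds for all $T\ge(nK/\gamma)^{30}$. Each algorithm with $R_T\le T^{3/4}$ on all of $\mathfrak M$ has, on some MDP in $\mathfrak M_0$, regret*
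$$R_T=\Omega\bigg(\frac{|C|}{L^{26}}\cdot\frac{n\min\{n,\gamma^{-2}\}+\log T}{\gamma^2}\bigg).$$
*On the same MDP, $R_T=\Omega(|A|/L^8)$. The implied constants are absolute.*

The condition on the algorithm excludes learners that simply ignore all large colors.

The idea of the proof is to attach a hidden vector $\sigma\in\mathbb R^d$ to each large color, where $d$ is roughly $\min\{n,\gamma^{-2}\}$. The color has room for an optimal action if $\sigma\in[-1,1]^d$, and it is bad if $\sigma$ lies somewhat outside this cube. Each action encodes one noisy Hadamard coefficient of $\sigma$ as an $\ell_1$-distance. Reading a coefficient takes about $n/\gamma^2$ samples, and telling the two cases apart takes about $d$ coefficients.

We will use throughout that the assumptions imply $L>2000$ and $2^{-L}\le(nK/\gamma)^{-8}$.

### 3.1 Matching Moments

Let $U$ be uniform on $\{0,\dots,L-1\}$. Let $\nu_+$ be the law of $\cos((2U+1)\pi/L)$ and $\nu_-$ that of $\cos(2U\pi/L)$. For $y\in[-1,1]$ set $\nu_y:=\frac{1+y}2\nu_++\frac{1-y}2\nu_-$. These laws are symmetric. They have the same moments of order less than $L$, since averaging a trigonometric polynomial of degree less than $L$ over $L$ equally spaced points gives its constant term.

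They differ in two respects. First, $\nu_+$ is supported in $[-\lambda,\lambda]$ with $\lambda:=\cos(\pi/L)$, while $\nu_-$ puts mass $2/L$ on $\{\pm1\}$. Note that $1/\lambda\ge1+4/L^2$. Second, the first absolute moments of $\nu_+$ and $\nu_-$ are $\frac2{L\sin(\pi/L)}$ and $\frac2L\cot(\pi/L)$. Writing $\mu$ for their average, we get
$$\int|z|\,d\nu_y(z)=\mu+\omega y,\qquad\omega:=\tfrac1L\tan\tfrac\pi{2L}\in[L^{-2},2L^{-2}].\tag{4}$$

The following version of the moment matching argument allows adaptive sampling.

**Lemma 6.** *Consider a randomized procedure that makes at most $k$ adaptively chosen observations and depends on a parameter $z\in[-1,1]$ only through them. Assume that, given the past, the likelihood ratio of each observation relative to $z=0$ has one of the forms*

*(a) $1+zW$, where $\mathbb E_0W=0$ and $\mathbb E_0W^2\le1/k$, or*

*(b) $\exp(zbG-z^2b^2/2)$, where $b^2\le1/k$ and $G$ is standard normal under $z=0$.*

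*Then the probability of any event changes by at most $30\cdot2^{-L}$ when $z$ is drawn from $\nu_{y'}$ instead of $\nu_y$.*

*Proof.* The probability $F(z)$ of the event is the expectation under $z=0$ of its indicator times the product of the likelihood ratios. Each ratio is an entire function of $z$. For complex $z$, its squared modulus has conditional expectation $1+|z|^2\mathbb E_0W^2$ in case (a) and $e^{b^2|z|^2}$ in case (b). Both are at most $e^{|z|^2/k}$. Hence $F$ extends to an entire function, and $|F(z)|\le e^{|z|^2/2}$ by the Cauchy–Schwarz inequality.

Cauchy's estimate on $|z|=2$ bounds the $i$-th Taylor coefficient by $e^22^{-i}$. So on $[-1,1]$ the function $F$ is within $2e^22^{-L}$ of a polynomial of degree less than $L$. This polynomial has the same integral under $\nu_y$ and $\nu_{y'}$, and $4e^2<30$. □

### 3.2 Construction

Set
$$\zeta:=16\gamma,\qquad\varphi:=\zeta L^3,\qquad\alpha:=\varphi L/\omega\in[8\gamma L^6,16\gamma L^6].$$
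Let $d$ be the largest power of two not exceeding $\min\{n/8,\,1/(64\varphi^2)\}$, and set
$$\psi:=\varphi\sqrt d,\qquad J:=\lfloor n/4\rfloor,\qquad m:=\lfloor4J/\alpha^2\rfloor,\qquad k:=\lfloor d/(2L^8)\rfloor .$$
By the assumptions of the theorem, $\alpha,\psi\le\frac18$, $J\ge L^{14}$ and $k\ge1$. The similarity parameters are
$$\theta_r:=\gamma,\qquad4\theta_p:=\tfrac12+\psi+\alpha\mu+3\zeta .$$

We single out distinct states $s^\pm$, $s_i^\pm$ for $i\le d$, and $\bar s_j^\pm$ for $j\le J$. For $g\in[0,1]$, $v\in[-1,1]^d$ and $w\in[-1,1]^J$, let $p[g,v,w]$ be the distribution that gives mass $\frac1{4n}$ to every state and additional mass
$$\frac{1\pm g}8\ \text{ to }s^\pm,\qquad\frac{1\pm v_i}{8d}\ \text{ to }s_i^\pm,\qquad\frac{1\pm w_j}{8J}\ \text{ to }\bar s_j^\pm .$$
Conversely, for an arbitrary distribution $q$ define
$$g(q):=4\big(q(s^+)-q(s^-)\big),\quad v_i(q):=4d\big(q(s_i^+)-q(s_i^-)\big),\quad w_j(q):=4J\big(q(\bar s_j^+)-q(\bar s_j^-)\big).$$
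Write $|\cdot|_{\rm av}$ for the average absolute value of the entries of a vector. The triangle inequality on each pair of states gives
$$4\,\|q-p[g,v,w]\|_1\ \ge\ |g(q)-g|+|v(q)-v|_{\rm av}+|w(q)-w|_{\rm av},\tag{5}$$
with equality if $q$ is itself of the form $p[\cdot,\cdot,\cdot]$.

Rewards are deterministic and depend only on the state: $r(s^+)=1$, $r(s^-)=0$, and $r=\frac12$ elsewhere. Thus $q\cdot r=\frac12+g(q)/8$. Each state has a *safe* action with distribution $p[\frac12,0,0]$ and a color of its own. It also has $K-1$ *large* colors with $A_0:=64dm\le n^2/\gamma^2$ actions each.

Fix a $d\times d$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal rows. The actions of a large color are grouped into pairs. Each of the $2d$ vectors $\xi$ that is a row or the negative of a row is assigned to $16m$ pairs. A large color of *type* $+$ or $-$ is generated as follows, independently of the other colors.

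1. Draw $\sigma\in\mathbb R^d$ such that the $\lambda\sigma_i$ are independent with law $\nu_+$ or $\nu_-$, according to the type.
2. For each pair, with vector $\xi$, set $Y:=\langle\xi,\sigma\rangle/\sqrt d+L^{-4}G$ for a fresh standard normal $G$. Let $y$ be $Y/L$ clipped to $[-1,1]$.
3. Draw $u\in[-1,1]^J$ with independent entries of law $\nu_y$. The two actions of the pair get the distributions $p[0,\psi\xi,\alpha u]$ and $p[0,\psi\xi,-\alpha u]$.

By (5), any two actions of a color have distance at most $(2\psi+2\alpha)/4<\theta_p$. The safe actions are optimal, $h=r$, and all other actions have gap $\frac1{16}$. So the MDP belongs to $\mathfrak M$.

Call the outcome *typical* if each pair satisfies
$$\Big|\,\alpha|u|_{\rm av}-\alpha\mu-\varphi\langle\xi,\sigma\rangle/\sqrt d\,\Big|\le\zeta,\tag{6}$$
and each color of type $-$ has at least $d/L$ coordinates with $|\sigma_i|=1/\lambda$.

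By (4), inequality (6) holds whenever
$$|\langle\xi,\sigma\rangle|/\sqrt d\le L/2,\qquad|G|\le L/2,\qquad\big||u|_{\rm av}-\mu-\omega y\big|\le L^{-6}/2 .$$
Indeed, then $\alpha\omega y=\varphi Y$, and the two error terms are at most $\zeta/2$ each. By the Hoeffding and Gaussian tail bounds, each of these conditions fails with probability at most $2e^{-L^2/10}$. The condition on the coordinates fails with probability at most $e^{-d/(4L)}$. Since $|A|\le(nK/\gamma)^3$, the outcome is typical with probability at least $0.99$, whatever the types are.

**Lemma 7.** *For a typical outcome the following holds.*

*(i) In a color of type $+$, any one action may be given the distribution $p[\frac12+\zeta,\psi\sigma,0]$ without violating Assumption 1.*

*(ii) Each color of type $-$ is $\gamma$-bad.*

*Proof.* For $\sigma'\in[-1,1]^d$ and $\xi\in\{\pm1\}^d$ we have
$$|\psi\sigma'-\psi\xi|_{\rm av}=\psi-\varphi\langle\xi,\sigma'\rangle/\sqrt d .\tag{7}$$

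(i) Here $\sigma\in[-1,1]^d$. By (5), (6) and (7), four times the distance of the new distribution from any other action of the color is at most $\frac12+\psi+\alpha\mu+2\zeta<4\theta_p$.

(ii) Let $s$ be the state of the color and $(r',q)\in X_s$. If $|r'-r(s)|\ge2\gamma$, then $e_a(r',q)\ge\gamma$ for all $a$ and we are done. Otherwise,
$$\gamma\ge\Delta_s(r',q)=r(s)-r'+\big(\tfrac12-g(q)\big)/8$$
implies $g(q)\ge\frac12-2\zeta$.

Let $\sigma'$ be $v(q)/\psi$ clipped to $[-1,1]^d$. Clipping does not increase the distance to any $\xi$. Moreover, in each pair at least one of the numbers $|w(q)\mp\alpha u|_{\rm av}$ is at least $\alpha|u|_{\rm av}$. For the corresponding action $a$, we get from (5), (6) and (7)
$$4e_a(r',q)\ \ge\ \varphi\langle\xi,\sigma-\sigma'\rangle/\sqrt d-6\zeta .$$
Set $f(a):=\varphi\langle\xi,\sigma-\sigma'\rangle_+/\sqrt d$ for this action and $f:=0$ for its partner. Then $f(a)\le4e_a(r',q)+6\zeta$ for all actions of the color. By orthogonality of the rows and typicality, the mean of $f^2$ is
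$$\frac{\varphi^2\|\sigma-\sigma'\|_2^2}{4d}\ \ge\ \frac{\varphi^2}{4L}\Big(\frac4{L^2}\Big)^2=4L\zeta^2 .$$
Hence the quadratic mean of $e_a(r',q)$ is at least $(2\sqrt L-6)\zeta/4\ge\gamma$. □

### 3.3 Analysis

Fix an algorithm as in Theorem 5 and a large color $c$ in a state $s$. We first note that the algorithm has to keep playing $c$ if it contains an optimal action.

**Lemma 8.** *Consider an MDP satisfying Assumption 1, with rewards and safe actions as above, in which all transition distributions have the form $p[g,v,w]$. Suppose that one action of color $c$ has $g=\frac12+\zeta$, and all other actions of large colors have $g\le\frac18$. Then $\mathbb P\big(\tau(c)\le T/(16n)\big)\le T^{-1/5}$.*

*Proof.* Let $p^\dagger$ be the distribution of the exceptional action and $p^\circ$ that of the safe actions. Define $\kappa$ by $\kappa=\zeta/8+\kappa\,(p^\dagger(s)-p^\circ(s))$. As $|p^\dagger(s)-p^\circ(s)|\le\frac18$, we have $\kappa\in[\gamma,3\gamma]$.

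Set $h:=r+\kappa\mathbb 1_s$ and $\rho^*:=p^\circ\cdot h$. With these values, the exceptional action and the safe actions outside $s$ have gap 0. The safe action in $s$ has gap $\kappa$, and all other actions have gap at least $\frac3{64}-\kappa\ge\gamma$. So the optimality equation holds, and the MDP is in $\mathfrak M$. By (1),
$$\gamma\,\mathbb E\big(\tau(s)-\tau(c)\big)\le T^{3/4}+2 .$$
Further, $\tau(s)$ dominates a binomial variable with parameters $T-1$ and $\frac1{4n}$. By Chebyshev's inequality, $\tau(s)<T/(8n)$ has probability at most $21n/T$. Markov's inequality now bounds the probability in question by
$$\frac{16n(T^{3/4}+2)}{\gamma T}+\frac{21n}T\le T^{-1/5}.\qquad□$$

Let $\mathbb P_-$ be the joint law of the MDP and the run when all large colors have type $-$. Let $\mathbb P_+$ be the law when $c$ alone has type $+$. The key step is that $mk$ plays of $c$ do not distinguish the two.

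**Lemma 9.** $\big|\mathbb P_+(\tau(c)<mk)-\mathbb P_-(\tau(c)<mk)\big|\le0.01$.

*Proof.* Stop the run when color $c$ is chosen for the $mk$-th time. The other colors have the same law in both cases, so we treat them as part of the learner's randomness.

For each pair of color $c$, generate in advance a list of $T$ independent samples from $p[0,\psi\xi,\alpha u]$. The $i$-th play of the pair uses the $i$-th sample. If the second action of the pair is played, the states $\bar s_j^+$ and $\bar s_j^-$ are exchanged for all $j$. Call the first $m$ samples the *prefix*, and let $\Pi_y$ be its law given $y$, with $u$ integrated out.

Fix all entries of $u$ except $z=u_j$. The likelihood ratio of one sample then has form (a) of Lemma 6, with
$$\mathbb E_0W^2\le2\Big(\frac\alpha{8J}\Big)^2\cdot8J=\frac{\alpha^2}{4J}\le\frac1m .$$
Changing the laws of the $J$ entries one at a time shows that $\Pi_y$ and $\Pi_0$ have total variation distance at most $30J2^{-L}$.

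Now modify the experiment. Draw each prefix from $\Pi_0$, independently of $Y$. Then draw the rest of the list from its original conditional law given $Y$ and the prefix. This law is well defined, since all prefixes have positive probability, and it does not depend on $\sigma$. For either type, the modification changes probabilities by at most $30A_0J2^{-L}$.

To simulate the modified run, the value $Y$ of a pair is needed only when the pair is played for the $(m+1)$-st time. This happens for at most $k$ pairs. Hence the run depends on $\sigma$ only through at most $k$ adaptively chosen values $Y$. Fix all entries of $\sigma$ except one, and set $z=\lambda\sigma_i$. Each observed $Y$ then has a likelihood ratio of form (b), with
$$b^2=\frac{L^8}{\lambda^2d}\le\frac1k .$$
We apply Lemma 6 to the $d$ entries one at a time. In the modified experiment, the probabilities under the two types therefore differ by at most $30d2^{-L}$. The total error is at most $(60A_0J+30d)2^{-L}\le0.01$. □

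*Proof of Theorem 5:* Generate an MDP as under $\mathbb P_+$, and change a uniformly chosen action of color $c$ as in Lemma 7 (i). For typical outcomes Lemma 8 applies, so that altogether $\tau(c)<mk$ has probability at most $0.02$. The runs with and without the change can be coupled to agree until the chosen action is played. Without the change, this action is independent of the run. So it occurs among the first $mk$ plays of $c$ with probability at most $mk/A_0\le\frac1{64}$. Together with Lemma 9 this gives
$$\mathbb P_-(\tau(c)<mk)\le0.02+\tfrac1{64}+0.01<0.05 .$$
Thus under $\mathbb P_-$, with probability at least $\frac12$ the outcome is typical and $\tau(c)\ge mk$. This holds for each of the at least $|C|/2$ large colors. By averaging, there is a typical MDP $\mathcal M$ with all large colors of type $-$ in which
$$\sum_{c\text{ large}}\mathbb E\tau(c)\ \ge\ |C|\,mk/4 .\tag{8}$$
By Lemma 7 (ii), $\mathcal M\in\mathfrak M_0$.

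It remains to derive the term $\log T$ for the same MDP. Fix a large color $c$, and let $a$ be its action with the smallest $\mathbb E\tau(a)$ in $\mathcal M$. Obtain $\mathcal M'$ by giving $a$ the distribution $p[\frac12+\zeta,0,0]$ and changing $g$ from $0$ to $\alpha$ for all other actions of $c$. By (5), four times their distance from $a$ is at most $\frac12+\zeta+\psi<4\theta_p$, so Lemma 8 applies to $\mathcal M'$. Hence the event $E:=\{\tau(c)\le T/(16n)\}$ has $\mathbb P_{\mathcal M'}(E)\le T^{-1/5}$. On the other hand, (1) and Markov's inequality give
$$\mathbb P_{\mathcal M}(E^c)\le256n(T^{3/4}+1)/T\le T^{-1/5}.$$

We bound the Kullback–Leibler divergence from $\mathcal M$ to $\mathcal M'$ for each play. For $a$ it is at most 2, as the likelihood ratio is at most 4. For the other actions of $c$ it is at most the $\chi^2$-divergence, which is at most $\alpha^2$. By the chain rule, the divergence of the two runs satisfies
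$$\mathrm{KL}\le(\alpha^2+2/A_0)\,\mathbb E\tau(c)\le2\alpha^2\,\mathbb E\tau(c).$$
The Bretagnolle–Huber inequality $\mathbb P_{\mathcal M}(E^c)+\mathbb P_{\mathcal M'}(E)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2) now yields
$$\mathbb E\tau(c)\ \ge\ \frac{\frac15\log T-\log4}{2\alpha^2}\ =\ \Omega\Big(\frac{\log T}{\gamma^2L^{12}}\Big).\tag{9}$$

By (1), $R_T\ge\frac1{16}\sum_{c\text{ large}}\mathbb E\tau(c)-1$ in $\mathcal M$. Since
$$m=\Omega\Big(\frac n{\gamma^2L^{12}}\Big)\qquad\text{and}\qquad k=\Omega\Big(\frac{\min\{n,\gamma^{-2}\}}{L^{14}}\Big),$$
the first claim follows from (8) and (9). The second follows from (8), as $mk\ge A_0/(256L^8)$ and $|A|\le|C|A_0$. □

**Remark:** All MDPs used in the proof satisfy the similarity constraints strictly. Hence Theorem 5 also holds under the original assumption of (Ortner, 2010).

The color testing algorithm is itself covered by Theorem 5. On $\mathfrak M$ we may apply Theorem 4 with $H\le4n$, $B=4$ and $N=A_0\le n^2/\gamma^2$. This gives $R_T\le T^{3/4}$ once $T$ exceeds a fixed power of $nK/\gamma$. On $\mathfrak M_0$ we may take $N=1$, so that the two bounds match.

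**Corollary 10.** *In the setting of Theorem 5, let $T$ exceed a sufficiently large absolute power of $nK/\gamma$. Among algorithms with $R_T\le T^{3/4}$ on $\mathfrak M$, the smallest worst-case regret on $\mathfrak M_0$ is*
$$|C|\cdot\frac{n\min\{n,\gamma^{-2}\}+\log T}{\gamma^2},$$
*up to factors polynomial in $\log(nK/\gamma)$.*

**Example:** Let $K=2$ and $\gamma=n^{-1/2}$ with $n$ large, and ignore factors polynomial in $\log n$. The optimal regret per color is then $n^3+n\log T$. So the asymptotic term dominates only when $\log T$ reaches $n^2$. If instead the color determines the transition probabilities, Theorem 4 gives $n^2+n\log T$.

## 4 DISCUSSION AND PROBLEMS

Our results confirm that close transition probabilities are harder to exploit than identical ones, and they show that slow mixing is not the only reason. The size of bad colors can still be removed from the regret bound. However, in the worst case this only takes effect once a color has more than about $n\min\{n,\gamma^{-2}\}/\gamma^2$ actions. The colors in Theorem 5 have roughly this size. There the regret is nearly linear in $|A|$, although every suboptimal action has constant gap and belongs to a bad color.

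We have not tried to optimize the powers of $L$, and the conditions of Theorem 5 are met only for very large $n$. We also do not claim that the dependence of Theorem 4 on $H$, $B$ and $N$ is optimal. It would be interesting to have a computationally efficient algorithm with the same guarantee. Another open problem is the extension to communicating MDPs. There an untried action may be the only way to reach some state, so that Definition 2 would have to account for the use of a color in exploration.

## REFERENCES

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041.

Carmel, A., Guo, C., Jiang, S. H.-C., and Krauthgamer, R. (2025). Coresets for 1-center in $\ell_1$ metrics. In *Proceedings of ITCS 2025*, article 28.

Gore, A. and Chaporkar, P. (2025). Clus-UCB: A near-optimal algorithm for clustered bandits. arXiv:2508.02909.

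Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35:715–743.

Jamieson, K., Haas, D., and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 64:6672–6706.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Ok, J., Proutiere, A., and Tranos, D. (2018). Exploration in structured reinforcement learning. In *Adv. Neural Inf. Process. Syst. 31*.

Ortner, R. (2010). Exploiting similarity information in reinforcement learning: Similarity models for multi-armed bandits and MDPs. In *Proceedings of ICAART 2010*.

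Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 4:107–194.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. In *Adv. Neural Inf. Process. Syst. 23*.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. In *Proceedings of FOCS 2011*, pages 403–412.

Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *Proceedings of COLT 2023*.
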